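\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\GS}{\mathcal{G}_S}
\newcommand{\GF}{\mathcal{G}_F}
\newcommand{\Gb}{\bar{\mathcal{G}}}
\newcommand{\Gt}{\widetilde{\mathcal{G}}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
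\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}

\title{The Sharp Time Horizon of the Averaged Filter for Multiple Timescale Systems with Coarse-Grain Correlation and Nondegenerate Hidden Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for how long the averaged filter of a fully coupled slow-fast diffusion stays close to the optimal filter, when the sensor noise may be correlated with the slow process. The coefficients are smooth and bounded, and the fast process is elliptic and recurrent with timescale $\eps^2$. Suppose that the part of the averaged slow covariance not explained by the sensor noise is uniformly positive definite. Then the mean error at time $T$, in a metric for weak convergence, is at most $C\eps\sqrt{1+T}$. Neither recurrence of the slow process nor stability of the filter is assumed. An example attains the bound, so the horizon $\eps^{-2}$ is sharp. If, in addition, the averaged drift points uniformly inward at infinity and the initial slow state has an exponential moment, the error is $O(\eps)$ uniformly in time. Without the positivity condition the approximation can fail at time $O(\log(1/\eps))$, even for an elliptic and recurrent slow process.
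\end{abstract}

\section{Introduction}

The purpose of this paper is to find the length of time over which a multiple timescale filtering problem can be replaced by its lower dimensional average. The signal $(X^\eps,Z^\eps)\in\R^m\times\R^n$ and the observation $Y^\eps\in\R^d$ solve
\begin{equation}\label{eq:system}
\begin{aligned}
dX^\eps_t&=b(X^\eps_t,Z^\eps_t)\,dt+\sigma(X^\eps_t,Z^\eps_t)\,dW_t,\\
dZ^\eps_t&=\eps^{-2}f(X^\eps_t,Z^\eps_t)\,dt+\eps^{-1}g(X^\eps_t,Z^\eps_t)\,dV_t,\\
dY^\eps_t&=h(X^\eps_t,Z^\eps_t)\,dt+\alpha\,dW_t+\gamma\,dU_t,\qquad Y^\eps_0=0 .
\end{aligned}
\end{equation}
Here $\eps\in(0,1]$, the Brownian motions $W,V,U$ are independent, and the matrix $\alpha$ couples the sensor noise to the slow, or coarse-grain, process. Let $\pi^{\eps,x}_T$ be the conditional law of $X^\eps_T$ given the observations up to time $T$. Averaging the coefficients of the filtering equation over the fast variable gives a filter $\pi^0$ on $\R^m$, driven by the same data. Beeson, Namachchivaya and Perkowski \cite{BNP20} proved that $\pi^{\eps,x}_T-\pi^0_T$ is of order $\eps$ for each fixed $T$.

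The applications behind that result, such as data assimilation for coupled ocean and atmosphere models, run a filter for many slow time units. The constant in \cite{BNP20} comes from Gr\"onwall's lemma, so the estimate gives no information past times of order $\log(1/\eps)$. There is a real obstacle to going further. The averaged filter receives data from a model other than its own, and a small discrepancy, accumulated as evidence, can move its mass to the wrong place.

Convergence on a fixed time interval has a long history. Kushner \cite[Chapter 6]{Kus90} obtained it by weak convergence methods. Kleptsina, Liptser and Serebrovski \cite{KLS97} derived it from convergence in total variation of the path law of $(X^\eps,Y^\eps)$. That approach is in general unavailable when $\sigma\sigma^*$ depends on the fast variable, because the quadratic variation of $X^\eps$ then separates the true and averaged path laws. The rate $\eps$ was found for $\alpha=0$ by Imkeller et al.\ \cite{INPY13}, and \cite{BNP20} extended it to correlated noise. Convergence with an intermediate timescale is proved in \cite{BNP20b}. Time-uniform approximations are known for the unconditional law of the signal; see \cite{XZ26} and its references.

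A separate literature treats misspecified filters over long times. Qualitative results on time averaged errors are given in \cite{BK98,vH09}, and time-uniform robustness for finite state signals in \cite{CvH07}. The closest antecedent of our time-uniform bound is that of Kleptsyna and Veretennikov \cite{KV16}, for exponentially recurrent chains in discrete time whose transition and observation densities are slightly perturbed. More recently, Gonz\'alez et al.\ \cite{GACM26} obtained time-uniform bounds from a joint contraction of the prediction and update steps, with a correctly specified observation model. Del Moral and Gerber \cite{DMG26} obtained them, up to a logarithm, when the likelihood confines the filter. These results do not cover \eqref{eq:system}. Here the sensor is bounded and misspecified, the noises are correlated, and the error over one time unit is controlled only against smooth test functions. Our first result, moreover, concerns filters which need not forget at all.

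The decisive quantity turns out to be the \emph{hidden covariance}
\[
\Sigma=\overline{\sigma\sigma^*}-\bar\sigma\alpha^*\alpha\bar\sigma^*,
\]
where a bar denotes the average over the fast variable and the sensor noise is normalized to unit covariance.

\begin{theorem*}[Main Result]
Assume the smoothness, moment and fast ergodicity conditions of Section \ref{sec:problem}, and let $\dd$ be the metric \eqref{eq:metric} for weak convergence. If $\Sigma$ is uniformly positive definite, then for all $\eps\in(0,1]$ and $T\ge0$,
\[
\E_\Q\,\dd(\pi^{\eps,x}_T,\pi^0_T)\le C\eps\sqrt{1+T}.
\]
If also $\bar b(x)\cdot x\le-c|x|$ for large $|x|$, and $X^\eps_0$ has an exponential moment, then
\[
\sup_{T\ge0}\E_\Q\,\dd(\pi^{\eps,x}_T,\pi^0_T)\le C\eps .
\]
Examples attain the first bound throughout $1\le T\le\eps^{-2}$, and the second bound, up to constants. There is also an example with $\Sigma=0$, satisfying all the other conditions, whose error is of order one at a time of order $\log(1/\eps)$.
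\end{theorem*}

Adding up errors of order $\eps$ over unit intervals could at best give the horizon $\eps^{-1}$. To reach $\eps^{-2}$, we show that the leading error on a unit interval is a change of likelihood in the averaged model, by a factor $1+\xi$ with $\xi$ centered and of size $\eps$. The successive $\xi$ are martingale differences, so they contribute $\eps\sqrt T$. What remains is of order $\eps^2$ per interval. For the time-uniform bound we must also prevent the averaged filter from escaping to infinity on the true data. This is done with a Lyapunov function on the space of probability measures.

Section \ref{sec:problem} contains the assumptions and the full statements. Section \ref{sec:jets} develops the representation which turns derivatives into likelihood factors, and Section \ref{sec:prelim} collects preliminary estimates. The bound $\eps\sqrt{1+T}$ is proved in Section \ref{sec:main}, the time-uniform bound in Section \ref{sec:uniform}, and the lower bounds in Section \ref{sec:lower}.

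\section{Problem Statement}\label{sec:problem}

The system \eqref{eq:system} is defined under a probability measure $\Q$. As in \cite{BNP20}, the sensor is normalized so that $\alpha\alpha^*+\gamma\gamma^*=I$. We do not require $\gamma\gamma^*\succ0$. The following conditions hold throughout the paper.
\begin{itemize}
\item[$(H_0)$] The functions $b,\sigma,f,g,h$ belong to $C_b^\infty$. The initial state is independent of $(W,V,U)$, its law does not depend on $\eps$, and $Z^\eps_0$ has moments of all orders.
\item[$(H_f)$] There are $c,R>0$ and $\kappa\in(0,1]$ such that $f(x,z)\cdot z\le-c|z|^\kappa$ for all $x$ and all $|z|\ge R$.
\item[$(H_g)$] The matrix $gg^*$ is uniformly positive definite.
\end{itemize}
With $a=\sigma\sigma^*$, the slow generator, the fast generator and the observation operators are
\[
\GS=b\cdot\nabla_x+\tfrac12a:\nabla_x^2,\qquad
\GF=f\cdot\nabla_z+\tfrac12gg^*:\nabla_z^2,\qquad
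M^i=h^i+(\alpha\sigma^*\nabla_x)^i .
\]
A repeated index $i$ is summed from $1$ to $d$.

\subsection{The Averaged Model and the Averaged Filter}

Let $T_r$ be the semigroup of $\GF$ with $x$ frozen, and $\mu_\infty(x)$ its invariant law. Write $\Pi\theta(x)=\bar\theta(x)=\int\theta(x,z)\mu_\infty(dz;x)$. For an operator $A=\sum_\beta\theta_\beta(x,z)\partial_x^\beta$, we define $T_rA$ and $\Pi A$ by acting on the coefficients, and call $A$ \emph{centered} if $\Pi A=0$. Put
\[
\Gb=\Pi\GS,\qquad \bar M^i=\Pi M^i,\qquad \Gt=\GS-\Gb,\qquad \Mt^i=M^i-\bar M^i .
\]
The averaged coefficients lie in $C^\infty_b$ by Lemma \ref{lem:semigroup}. The hidden covariance is a sum of two nonnegative matrices,
\begin{equation}\label{eq:Sigma}
\Sigma=(\bar a-\bar\sigma\bar\sigma^*)+\bar\sigma(I-\alpha^*\alpha)\bar\sigma^* .
\end{equation}
The \emph{averaged model}, with independent Brownian motions $B$ and $\widehat W$, is
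\begin{equation}\label{eq:averaged}
dX_t=\bar b(X_t)\,dt+\bar\sigma(X_t)\alpha^*dB_t+\Sigma^{1/2}(X_t)\,d\widehat W_t,\qquad dY_t=\bar h(X_t)\,dt+dB_t .
\end{equation}
Let $\Theta_t\nu$ be its filter with prior $\nu$, regarded as a function of the observation path. The \emph{averaged filter} $\pi^0_t$ is $\Theta_t\nu_0$ evaluated on $Y^\eps$, where $\nu_0$ is the law of $X^\eps_0$. This is well defined, since on bounded intervals both observation laws are equivalent to Wiener measure. Its Zakai equation \eqref{eq:zakai0} is the one used in \cite{BNP20}.

\subsection{Notation and Main Theorems}

Write $\jb{x}=(1+|x|^2)^{1/2}$ and $|\varphi|_k=\max_{|\beta|\le k}\sup|\partial^\beta\varphi|$. The total variation norm $\tv{\cdot}$ is dual to $|\cdot|_0$. The metric
\begin{equation}\label{eq:metric}
\dd(\mu,\nu)=\sup\{|\mu(\varphi)-\nu(\varphi)|:\ |\varphi|_{m+4}\le1\}
\end{equation}
is bounded by $2$ and generates weak convergence of probability measures on $\R^m$. Constants $c,C,q$, and those implied by $\lesssim$, may change from line to line. They never depend on $\eps$ or on the horizon $T$. Two further conditions will be imposed where stated.
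\begin{itemize}
\item[$(H_\Sigma)$] There is $\lambda>0$ such that $\Sigma(x)\succeq\lambda I$ for all $x$.
\item[$(H_b)$] There are $c,R>0$ such that $\bar b(x)\cdot x\le-c|x|$ for $|x|\ge R$, and $\int e^{c|x|}\nu_0(dx)<\infty$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume $(H_0)$, $(H_f)$, $(H_g)$ and $(H_\Sigma)$.
\begin{enumerate}[(a)]
\item For all $\eps\in(0,1]$ and $T\ge0$,
\[
\E_\Q\,\dd(\pi^{\eps,x}_T,\pi^0_T)\le C\eps\sqrt{1+T}.
\]
The same bound holds for the total variation distance between the laws of the observation path on $[0,T]$ in \eqref{eq:system} and in \eqref{eq:averaged} with prior $\nu_0$.
\item If $(H_b)$ also holds, then $\sup_{T\ge0}\E_\Q\,\dd(\pi^{\eps,x}_T,\pi^0_T)\le C\eps$ for all $\eps\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m=n=d=1$, $f=-\tanh z$, $g=1$ and $X^\eps_0=0$, and let $Z^\eps_0$ have the invariant density $\frac12\cosh^{-2}z$. The following hold for all sufficiently small $\eps$.
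\begin{enumerate}[(a)]
\item Let $b=0$, $\sigma=1$, $h=\sqrt{2+\tanh x}\,\tanh z$, $\alpha=0$ and $\gamma=1$. Then $\Sigma=1$ and
\[
\E_\Q\,\dd(\pi^{\eps,x}_T,\pi^0_T)\ge c\min(1,\eps\sqrt T)\qquad\text{for all }T\ge1 .
\]
If instead $b=-\tanh x$, then $(H_b)$ holds and the inequality remains true at $T=1$.
\item Let $b=\tanh z-\tanh x$, $\sigma=1+\varrho\tanh z$, $h=-2\tanh x$, $\alpha=1$ and $\gamma=0$. Then $(H_b)$ holds and $\Sigma=\varrho^2/3$. If $\varrho\neq0$, the mean error is at most $C_\varrho\eps$ at all times. If $\varrho=0$, there are $c,C>0$ such that
\[
\E_\Q\,\dd(\pi^{\eps,x}_T,\pi^0_T)\ge c\qquad\text{at }T=C\log(1/\eps).
\]
\end{enumerate}
\end{theorem}

The two parts of Theorem \ref{thm:main} are proved in Sections \ref{sec:proofa} and \ref{sec:proofb}, and Theorem \ref{thm:lower} in Section \ref{sec:lower}.

\begin{remark}
If $\gamma\gamma^*\succ0$, as in \cite{BNP20}, then the operator norm of $\alpha$ is less than one and $(1-\|\alpha\|^2)\bar a\preceq\Sigma\preceq\bar a$. In that case $(H_\Sigma)$ says exactly that the averaged generator is uniformly elliptic; $\sigma$ itself may be degenerate. When the correlation is perfect, the first term of \eqref{eq:Sigma} can still be positive. Theorem \ref{thm:lower}(b) shows its effect: an arbitrarily small fast fluctuation of $\sigma$ turns a logarithmic horizon into an infinite one.
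\end{remark}

\begin{remark}
For fixed $T$, \cite{BNP20} gives the rate $\eps$ in every $L^p$, for each test function in $C^4_b$ and with finitely many derivatives of the coefficients. Our bounds are in $L^1$ and use $m+4$ derivatives of the test function, with the supremum over test functions inside the expectation. Sharpness refers to the class of models. A particular model may have a longer horizon.
\end{remark}

\subsection{Change of Probability Measure and the Zakai Equations}

From now on we drop the superscript $\eps$ from the processes. We write $\Q^\eps_\nu,\E^\eps_\nu$ for \eqref{eq:system} and $\Q^0_\nu,\E^0_\nu$ for \eqref{eq:averaged}, where $\nu$ is the initial law or initial point. For a measure $\nu$ on $\R^m\times\R^n$, $\bar\nu$ is its $x$-marginal. The observation filtration is $(\cY_t)$. An undecorated $\E$ refers to a reference measure $\PP$ under which $Y$ and $\widehat W$ are independent Brownian motions. For a measure or distribution $u$ and an operator $A$, we write $uA$ for $\varphi\mapsto u(A\varphi)$.

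A \emph{test functional} is a Borel function $\Phi(x,y)$ of a point of $\R^m$ and an observation path. We set $|\Phi|_k=\sup_y|\Phi(\cdot,y)|_k$ and $u(\Phi)=u(\Phi(\cdot,Y))$. In the expression $\Phi(X_t,Y)$, only the path up to time $t$ is used.

Let $\rho_t$ be the unnormalized filter of \eqref{eq:system}. Let $K_t(x,\cdot)$ be that of \eqref{eq:averaged} started at $x$, and let $K_{s,t}$ be the corresponding kernel built from the increments of $Y$ on $[s,t]$. By Girsanov's theorem,
\begin{equation}\label{eq:joint}
\E^\eps_\nu\Phi(X_t,Y)=\E\,\bar\rho_t(\Phi),\qquad \E^0_x\Phi(X_t,Y)=\E\,K_t(x,\Phi).
\end{equation}
The Zakai equations are
\begin{align}
d\rho_t&=\rho_t(\eps^{-2}\GF+\GS)\,dt+\rho_tM^i\,dY^i_t,\label{eq:zakai}\\
dK_t&=K_t\Gb\,dt+K_t\bar M^i\,dY^i_t.\label{eq:zakai0}
\end{align}
Their usual derivation does not need $\gamma\gamma^*\succ0$. The likelihood of the averaged model is $\ell^\nu_t=\nu K_t1$, and $\Theta_t\nu=\nu K_t/\ell^\nu_t$. We abbreviate $\delta_x$ to $x$ in this notation, and define $\Theta_{s,t}$ from $K_{s,t}$. The Markov property gives $K_t=K_sK_{s,t}$.

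The supremum in \eqref{eq:metric} can be restricted to a fixed countable set. Choosing a near maximizer measurably in $Y$, we obtain, for every $\cY_T$-measurable random probability measure $\hat\pi$,
\begin{equation}\label{eq:duality}
\E^\eps_\nu\,\dd(\pi^{\eps,x}_T,\hat\pi)=\sup_{|\Phi|_{m+4}\le1}\E^\eps_\nu\big[\Phi(X_T,Y)-\hat\pi(\Phi)\big].
\end{equation}
It therefore suffices to compare the joint laws of $(X_T,Y)$ in the two models.

\section{Probabilistic Representation by Jets}\label{sec:jets}

Condition $(H_\Sigma)$ is assumed in Sections \ref{sec:jets}--\ref{sec:uniform}, although Lemmas \ref{lem:moments} and \ref{lem:semigroup} do not use it. In this section time ranges over $[0,1]$. Under $\PP$, let
\begin{align*}
dX^x_t&=(\bar b-\bar\sigma\alpha^*\bar h)(X^x_t)\,dt+\bar\sigma(X^x_t)\alpha^*dY_t+\Sigma^{1/2}(X^x_t)\,d\widehat W_t,& X^x_0&=x,\\
dD^x_t&=D^x_t\,\bar h(X^x_t)\cdot dY_t,& D^x_0&=1 .
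\end{align*}
The coefficients of the first equation are in $C_b^\infty$, so $x\mapsto X^x_t$ is a flow of diffeomorphisms \cite{Kun90}. Define the random distributions $e_t(\varphi)=D^x_t\varphi(X^x_t)$ and $e^\beta_t=\partial_x^\beta e_t$. Then $K_t(x,\cdot)=\E[e_t\mid\cY_t]$. It\^o's formula, followed by differentiation in $x$, gives
\begin{equation}\label{eq:e}
de^\beta_t=e^\beta_t\Gb\,dt+e^\beta_t\bar M^i\,dY^i_t+e^\beta_t(\Sigma^{1/2}\nabla)\cdot d\widehat W_t .
\end{equation}

\begin{definition}
A random variable $\Xi$ depending smoothly on $x$ is \emph{regular of size $\delta$} if $\|\partial_x^\beta\Xi\|_{\mathbb D^{k,p}}\le C_{\beta,k,p}\,\delta$ for all $\beta,k,p$. Here $\mathbb D^{k,p}$ are the Malliavin--Sobolev spaces of $(Y,\widehat W)$, and the constants do not depend on $x$, $\eps$ or any time parameter. A \emph{jet of order $j$ and size $\delta$} at time $t$ is a sum $\sum_{|\beta|\le j}\Xi_\beta e^\beta_t$ whose coefficients are regular of size $\delta$ and depend only on the noises up to time $t$.
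\end{definition}

We use the following standard facts; see \cite{KS84} and \cite[Chapters 1 and 2]{Nua06}. The variables $(D^x_t)^{\pm1}$, the entries of $(\nabla X^x_t)^{\pm1}$, and $\phi(X^x_t)$ for $\phi\in C_b^\infty$ are regular of size $1$. Sizes multiply under products. If $\Xi_r$ is adapted and regular of size $\delta_r$, then $\int\Xi_r\,dr$ is regular of size $\int\delta_r\,dr$, and $\int\Xi_r\,dY^i_r$ is regular of size $(\int\delta_r^2\,dr)^{1/2}$.

By the chain rule, $(e_t^\beta)_{|\beta|\le j}$ is obtained from $(e_t\partial^\beta)_{|\beta|\le j}$ by a block triangular matrix whose diagonal blocks are symmetric powers of $\nabla X^x_t$. This matrix and its inverse are regular of size $1$, so either family can be used to define jets. In particular, if $w$ is a jet of order $j$ and $A$ is an operator of order $j'$ with coefficients in $C_b^\infty(\R^m)$, then $wA$ is a jet of order $j+j'$ and of the same size. Differentiation in $x$ also preserves the size of a jet.

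Let $P^0(x,\cdot)$ be the law of $(X_1,Y|_{[0,1]})$ under $\Q^0_x$. The next lemma applies the partial Malliavin calculus of Bismut and Michel \cite{BM81}.

\begin{lemma}\label{lem:ibp}
Let $w$ be a jet of fixed order and size $\delta$ at time $1$. There is a signed kernel $P_w$ such that $P_w\Phi(x)=\E\,w(\Phi)$ whenever $\Phi$ has sufficiently many bounded continuous $x$-derivatives. It has the following properties.
\begin{enumerate}[(i)]
\item $P_w(x,\cdot)$ has a jointly measurable density $\xi(x,\cdot)$ with respect to $P^0(x,\cdot)$, and $\int\xi^2\,dP^0(x,\cdot)\lesssim\delta^2$.
\item $|P_w\Phi|_k\le C_k\delta|\Phi|_0$ for every $k$ and every bounded Borel $\Phi$.
\end{enumerate}
In particular, (ii) holds for $P^0=P_{e_1}$ with $\delta=1$.
\end{lemma}

\begin{proof}
Put $\mathcal J_r=\nabla X^x_1(\nabla X^x_r)^{-1}$. The Malliavin matrix of $X^x_1$ with respect to $\widehat W$ alone is $\int_0^1\mathcal J_r\Sigma(X^x_r)\mathcal J_r^*\,dr$. By $(H_\Sigma)$ it dominates $\lambda(\sup_r\|\mathcal J_r^{-1}\|)^{-2}I$, so its inverse is regular of size $1$. Integration by parts in $\widehat W$ treats functions of $Y$ as constants, and the divergence operator is continuous on the Malliavin--Sobolev scale. Removing the derivatives from $\Phi$ one at a time therefore gives
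\[
\E\,w(\Phi)=\E[\Xi D^x_1\Phi(X^x_1,Y)],
\]
with $\Xi$ regular of size $\delta$. The right side defines $P_w$. The density $\xi$ is the conditional expectation of $\Xi$ given $(X_1^x,Y)$ under $D^x_1\PP$, which proves (i).

For $\Phi$ smooth in its first variable, $\partial^\beta P_w\Phi=P_{\partial_x^\beta w}\Phi$. In integrated form these identities extend to bounded Borel $\Phi$ by a monotone class argument. Applying (i) to the jet $\partial^\beta_xw$ proves (ii).
\end{proof}

\section{Preliminary Estimates}\label{sec:prelim}

Fix $L<\infty$. In this section and in Sections \ref{sec:first}--\ref{sec:remainder}, constants in estimates on $[0,L]$ may depend on $L$. The filter $\rho$ starts from a point $(x,z)$. The assumptions in force are invariant under translation in $x$, so we take $x=0$; the resulting bounds are uniform in $x$. Let $\omega(x')=\jb{x'}^{m+1}$.

\subsection{Estimates on SDE Solutions}

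\begin{lemma}\label{lem:moments}
For each $p\ge1$, uniformly in $\eps$ and $x$,
\begin{align}
\E^\eps_{x,z}\jb{Z_t}^p&\le C_p\jb{z}^p&&(t\ge0),\label{eq:Zmom}\\
\E^\eps_{x,z}|Z_t|^2&\le|z|^2+C-c\jb{z}^\kappa&&(t\ge\eps^2).\label{eq:Zdrift}
\end{align}
Moreover, $F(x',z')=\omega(x')\jb{z'}^p$ satisfies $\E\,\rho_t(F)^2\lesssim\jb{z}^{2p}$ for $t\le L$.
\end{lemma}

\begin{proof}
Estimate \eqref{eq:Zmom} is in \cite[Proposition 5.3]{INPY13}; see also \cite[Section 5.1]{BNP20}. By $(H_f)$, $\GF|z|^2\le C-c\jb z^\kappa$. Since $f$ and $g$ are bounded, $\E^\eps_{x,z}\jb{Z_t}^\kappa\ge\jb z^\kappa-C$ for $t\le\eps^2$. It\^o's formula now gives \eqref{eq:Zdrift} at $t=\eps^2$. After that time, $|Z|^2$ is a supermartingale until $Z$ enters a fixed ball, and \eqref{eq:Zmom} applies from the entrance time. The expectation thus increases by at most a constant.

Finally, Jensen's inequality gives $\E\,\rho_t(F)^2\le\E^\eps_{0,z}[\widetilde D_tF(X_t,Z_t)^2]$, where $\widetilde D_t$ is the Girsanov density of the true model. All moments of $\widetilde D_t$ and $X_t$ are bounded on $[0,L]$, because $h,b,\sigma$ are bounded. H\"older's inequality completes the proof.
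\end{proof}

\subsection{Estimates with the Fast Semigroup}

Call a family of smooth functions $\theta(x,z)$ \emph{tempered} if each partial derivative, including the function itself, obeys a bound $C\jb z^q$ common to the family. The constants may depend on the derivative. A family of operators of bounded order is tempered if its coefficients are.

\begin{lemma}\label{lem:semigroup}
If $\theta$ ranges over a tempered family, then $\Pi\theta$ ranges over a bounded subset of $C^\infty_b$, and the functions $(1+r)^2(T_r\theta-\Pi\theta)$, $r\ge0$, form a tempered family.
\end{lemma}

\begin{proof}
Estimates of this kind are due to Pardoux and Veretennikov \cite{PV01,PV03}. We deduce this version from their mixing bound: under $(H_f)$ and $(H_g)$, for each $j$ there are $C,q$, independent of $x$, such that $\tv{T_r(z,\cdot)-\mu_\infty(x)}\le C\jb z^q(1+r)^{-j}$. By the moment bounds and the Cauchy--Schwarz inequality, the same decay holds for test functions of polynomial growth.

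Say that a function of $(r,x,z)$ decays if, for every $j$, it and each of its $z$-derivatives satisfy a bound $C\jb z^q(1+r)^{-j}$. We show by induction on $|\beta|$ that $v_r=\partial_x^\beta T_r\theta$ is the sum of a bounded function $c_\beta(x)$ and a decaying function. We have $\partial_rv=\GF v+F$, where $F=0$ if $\beta=0$. Otherwise $F$ is a combination, with $C_b^\infty$ coefficients, of first and second $z$-derivatives of $\partial_x^{\beta'}T_r\theta$ with $|\beta'|<|\beta|$. Hence $F$ decays. With $c_\beta=\Pi v_0+\int_0^\infty\Pi F_s\,ds$, Duhamel's formula reads
\[
v_r-c_\beta=(T_r-\Pi)v_0+\int_0^r(T_{r-s}-\Pi)F_s\,ds-\int_r^\infty\Pi F_s\,ds .
\]
The mixing bound gives the required estimate for $v_r-c_\beta$. Local parabolic Schauder estimates give it for the $z$-derivatives. Since the convergence as $r\to\infty$ is uniform in $x$, we have $c_\beta=\partial^\beta\Pi\theta$.
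\end{proof}

For a centered operator $A$, put
\[
A_t=T_{t/\eps^2}A,\qquad \chi_t=(1+t/\eps^2)^{-2}.
\]
If $A$ ranges over a tempered family, then $A_t/\chi_t$ ranges over a tempered family of centered operators. Both $\int_0^\infty\chi_t\,dt$ and $\int_0^\infty\chi_t^2\,dt$ are at most $\eps^2$.

\subsection{Estimates for the Forced Averaged Equation}

Let $\cH_k$ be the Hilbert space of distributions on $\R^m$ with norm $\|u\|_{\cH_k}=\|\omega u\|_{H^{-k}}$. Since $\jb\cdot/\omega\in L^2$,
\begin{equation}\label{eq:pairing}
|u(\varphi)|\lesssim\|u\|_{\cH_k}\qquad\text{if }|\partial^\beta\varphi|\le\jb\cdot\text{ for }|\beta|\le k .
\end{equation}
We write $u=O_k(\delta)$ if $(\E\|u\|_{\cH_k}^2)^{1/2}\le C\delta\jb z^q$, uniformly over times in $[0,L]$ and over the tempered family under consideration. Sobolev embedding and Lemma \ref{lem:moments} give
\begin{equation}\label{eq:crude}
\rho_tA=O_{m+j}(1)\qquad\text{for tempered $A$ of order $j$}.
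\end{equation}
In the same way, a jet of order $j$ and size $\delta$, evaluated at $x=0$, is $O_{m+j}(\delta)$.

\begin{lemma}\label{lem:spde}
Let $u$ be adapted and square integrable on $\Omega\times[s,L]$ with values in some $\cH_{k'}$. Suppose that $u_s=0$ and
\begin{equation}\label{eq:forced}
du_t=(u_t\Gb+F_t)\,dt+(u_t\bar M^i+G^i_t)\,dY^i_t .
\end{equation}
Then $\sup_{s\le t\le L}\E\|u_t\|_{\cH_k}^2\lesssim\E\int_s^L(\|F_t\|_{\cH_k}^2+\|G_t\|_{\cH_k}^2)\,dt$ for each $k$.
\end{lemma}

\begin{proof}
The distribution $\omega u$ solves a linear stochastic PDE with $C_b^\infty$ coefficients and the same principal part. Its stochastic parabolicity condition is $(H_\Sigma)$. For such equations, existence, uniqueness and the stated estimate hold in every Sobolev space $H^s$, $s\in\R$ \cite[Theorem 5.1, with $p=2$]{Kry99}. Uniqueness in the larger space identifies $u$ with the solution given by that theorem.
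\end{proof}

\section{Main Analysis}\label{sec:main}

\subsection{First Order Estimates}\label{sec:first}

By \eqref{eq:zakai}, the marginal $\bar\rho$ satisfies \eqref{eq:forced} with
\begin{equation}\label{eq:trueforcing}
F_t=\rho_t\Gt,\qquad G^i_t=\rho_t\Mt^i .
\end{equation}
Both operators here are centered. For any centered $A$, applying \eqref{eq:zakai} to the time dependent test function $r\mapsto A_{t-r}\varphi$ removes the fast generator:
\begin{equation}\label{eq:mild}
\rho_tA=\rho_sA_{t-s}+\int_s^t\rho_r\GS A_{t-r}\,dr+\int_s^t\rho_rM^iA_{t-r}\,dY^i_r .
\end{equation}
The polynomial growth of this test function in $z$ is admissible by Lemma \ref{lem:moments}.

\begin{lemma}\label{lem:first}
Let $0\le s\le t\le L$.
\begin{enumerate}[(i)]
\item If $A$ is tempered, centered and of order $j$, then $\rho_tA=O_{m+j+2}(\eps+\chi_t)$.
\item $\bar\rho_t-\bar\rho_sK_{s,t}=O_{m+4}(\eps)$.
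\item If $|\partial^\beta\Phi(\cdot,y)|\le\jb{\cdot-x}$ for all $y$ and $|\beta|\le m+4$, then
$|\E^\eps_{x,z}\Phi(X_t,Y)-\E^0_x\Phi(X_t,Y)|\lesssim\eps\jb z^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $s=0$ in \eqref{eq:mild}. By \eqref{eq:crude} and the It\^o isometry in $\cH_{m+j+2}$, the three terms have orders $\chi_t$, $\eps^2$ and $\eps$. This proves (i). The difference in (ii) vanishes at time $s$ and solves \eqref{eq:forced} with the forcing \eqref{eq:trueforcing}, so (ii) follows from (i) and Lemma \ref{lem:spde}. Part (iii) follows from (ii) with $s=0$, together with \eqref{eq:joint} and \eqref{eq:pairing}.
\end{proof}

\subsection{The Corrector Term}

The leading part of \eqref{eq:mild} is the stochastic integral, with $\rho$ replaced by the averaged solution. Accordingly, for $A\in\{\Gt,\Mt^1,\dots,\Mt^d\}$, define
\[
B^i_r=\Pi(M^iA_r),\qquad J_t(x,A)=\int_0^tK_r(x,\cdot)B^i_{t-r}\,dY^i_r .
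\]
We now solve \eqref{eq:forced} with this forcing by means of a jet, up to an error of order $\eps^2$.

\begin{lemma}\label{lem:corrector}
There are jets $w_t$, $0\le t\le1$, of order $3$ and size $\eps$, with $w_0=0$, such that $K^1_t(x,\cdot)=\E[w_t\mid\cY_t]$ solves \eqref{eq:forced} with
\[
F_t=J_t(x,\Gt)+O_{m+5}(\eps^2),\qquad G^i_t=J_t(x,\Mt^i)+O_{m+5}(\eps^2).
\]
Here the weight $\omega$ is centered at $x$. The function $\mathfrak m(x)=\E\,w_1(1)$ satisfies $|\mathfrak m|_0\lesssim\eps^2$.
\end{lemma}

\begin{proof}
Fix $A$, of order $j\le2$, and fix $t$. Expand
\[
e_rB^i_{t-r}=\sum_{|\beta|\le j+1}\Xi^i_\beta(r)e_r^\beta,\qquad\text{and set}\qquad c_\beta(s)=\int_0^s\Xi^i_\beta(r)\,dY^i_r .
\]
The coefficient $\Xi^i_\beta(r)$ is regular of size $\chi_{t-r}$. Hence $c_\beta(s)$ is regular of size $\eps(1+(t-s)/\eps^2)^{-3/2}$, and $I_t(A)=\sum_\beta c_\beta(t)e_t^\beta$ is a jet of order $j+1$ and size $\eps$. The product rule and \eqref{eq:e} give
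\[
I_t(A)=\int_0^te_sB^i_{t-s}\,dY^i_s+\sum_\beta\int_0^tc_\beta(s)\,de^\beta_s+\int_0^te_sB^i_{t-s}\bar M^i\,ds .
\]
The size of $c_\beta(s)$ has $L^2(ds)$ norm at most $\eps^2$, and $\int\chi\le\eps^2$. The last two terms are therefore $O_{m+5}(\eps^2)$, so
\begin{equation}\label{eq:IJ}
\E[I_t(A)\mid\cY_t]=J_t(x,A)+O_{m+5}(\eps^2).
\end{equation}

Next use variation of constants. Define $w_t=\sum_{|\beta|\le3}\zeta_\beta(t)e^\beta_t$, where $\zeta_\beta(0)=0$ and the differentials $d\zeta_\beta$ are obtained by comparing coefficients in
\[
\sum_\beta e_t^\beta\,d\zeta_\beta(t)=\big(I_t(\Gt)-I_t(\Mt^i)\bar M^i\big)\,dt+I_t(\Mt^i)\,dY^i_t .
\]
The $\zeta_\beta$ are regular of size $\eps$. In the product rule, the cross variation cancels the term $-I_t(\Mt^i)\bar M^i\,dt$. Thus
\[
dw_t=(w_t\Gb+I_t(\Gt))\,dt+(w_t\bar M^i+I_t(\Mt^i))\,dY^i_t+w_t(\Sigma^{1/2}\nabla)\cdot d\widehat W_t .
\]
Conditioning on $Y$ removes the last term, and \eqref{eq:IJ} gives the first claim. Finally, $\Gb1=0$ and $J_t(x,\Gt)(1)=0$. Hence $\mathfrak m(x)=\int_0^1\E F_t(1)\,dt=O(\eps^2)$.
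\end{proof}

The deterministic function $\mathfrak m$ is regular of size $\eps$, so $w_1-\mathfrak m e_1$ is a jet of size $\eps$. Let $P^1$ be its kernel from Lemma \ref{lem:ibp}, and put $\widetilde P=P^0+P^1$. Since $P^11=0$, we have, uniformly in $x$,
\begin{equation}\label{eq:xi}
\widetilde P=(1+\xi)P^0,\qquad \int\xi\,dP^0(x,\cdot)=0,\qquad\int\xi^2\,dP^0(x,\cdot)\le C\eps^2,\qquad |\widetilde P\Phi|_k\le C_k|\Phi|_0 .
\end{equation}
The kernel $\widetilde P$ need not be positive. When $\Phi$ depends on a path on $[0,k+1]$, we let $\widetilde P$ integrate over the increments on $[k,k+1]$ with the earlier path fixed. Then $\widetilde P\Phi$ is a test functional on $[0,k]$.

\subsection{The Remainder Term}\label{sec:remainder}

We compare the true dynamics with $\widetilde P$ on $[1,2]$. The preceding unit of time allows the fast variable to relax.

\begin{lemma}\label{lem:remainder}
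For every test functional $\Phi$ on $[0,2]$,
\[
\big|\E^\eps_{x,z}\big[\Phi(X_2,Y)-(\widetilde P\Phi)(X_1,Y)\big]\big|\lesssim\eps^2\jb z^q|\Phi|_{m+7}.
\]
\end{lemma}

\begin{proof}
For $t\in[1,2]$ let $u_t=\bar\rho_1K_{1,t}$ and $u'_t=\bar\rho_1K^1_{1,t}$, where $K^1_{1,t}$ is built from the increments of $Y$ after time $1$. If $A'$ is tempered of order at most $3$, Lemma \ref{lem:first} and $\chi_1\le\eps^4$ give
\[
\rho_rA'-u_r\Pi A'=\rho_r(A'-\Pi A')+(\bar\rho_r-u_r)\Pi A'=O_{m+7}(\eps),\qquad 1\le r\le2 .
\]
Now use \eqref{eq:mild} with $s=1$ and $A\in\{\Gt,\Mt^1,\dots,\Mt^d\}$. Its first term has order $\eps\chi_{t-1}$, by Lemma \ref{lem:first}(i) applied to $A_{t-1}/\chi_{t-1}$. Its second term has order $\eps^2$. In the third term we apply the last display to $A'=M^iA_{t-r}/\chi_{t-r}$, at a cost of $\eps(\int\chi^2)^{1/2}\le\eps^2$. Thus
\[
\rho_tA=\int_1^tu_rB^i_{t-r}\,dY^i_r+O_{m+7}(\eps\chi_{t-1}+\eps^2).
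\]

By Lemma \ref{lem:corrector} and the stochastic Fubini theorem, $u'$ solves \eqref{eq:forced} with these same stochastic integrals as forcing, up to $O_{m+5}(\eps^2)$. Indeed, moving the center of the weight from $x'$ to $0$ costs a factor $C\omega(x')$. Moreover, $\bar\rho_1$ is independent of the later increments of $Y$, and $\E\,\bar\rho_1(\omega)^2\lesssim\jb z^q$.

Hence $\bar\rho-u-u'$ vanishes at time $1$ and has forcing $O_{m+7}(\eps\chi_{t-1}+\eps^2)$. Lemma \ref{lem:spde} gives $\bar\rho_2-u_2-u'_2=O_{m+7}(\eps^2)$. By \eqref{eq:joint}, the difference to be estimated equals $\E(\bar\rho_2-u_2-u_2')(\Phi)$, up to a term bounded by $|\mathfrak m|_0|\Phi|_0$. Apply \eqref{eq:pairing}.
\end{proof}

\subsection{Estimates of the Filter Error on Long Intervals}\label{sec:proofa}

We next sum the remainders. As in the analysis of the Euler scheme in \cite{BT96}, the sum is arranged so that each weak error is followed by a smoothing kernel.

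\begin{lemma}\label{lem:global}
Let $2\le T\le\eps^{-2}$ and $N=\lfloor T\rfloor-1$. Put
\[
\xi_k=\xi(X_k,X_{k+1},Y_{k+\cdot}-Y_k),\qquad S=\sum_{k=1}^{N-1}\xi_k .
\]
For every initial law $\nu$ on $\R^m\times\R^n$, we have $\E^0_{\bar\nu}S^2\le C\eps^2T$ and
\[
\big|\E^\eps_\nu\Phi(X_T,Y)-\E^0_{\bar\nu}[(1+S)\Phi(X_T,Y)]\big|\le C(\eps+\eps^2T)\,\nu(\jb z^q)\,|\Phi|_{m+4}.
\]
\end{lemma}

\begin{proof}
Assume $|\Phi|_{m+4}\le1$. By \eqref{eq:xi}, the $\xi_k$ are martingale differences in the averaged model, with conditional variances at most $C\eps^2$. This bounds $\E^0_{\bar\nu}S^2$. It also shows that every product of consecutive factors $1+\xi_k$ has conditional second moment at most $(1+C\eps^2)^N\le C$.

Let $\Phi_N(X_N,Y)$ be the conditional expectation of $\Phi(X_T,Y)$ at time $N$ in the averaged model, and set $\Phi_k=\widetilde P\Phi_{k+1}$ for $1\le k<N$. The bound on products gives $|\Phi_k|_0\le C$. Then \eqref{eq:xi} gives $|\Phi_k|_{m+7}\le C$ for $k<N$. The same holds for $k=N$ by Lemma \ref{lem:ibp}, because $T-N\ge1$.

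We apply the Markov property of the true model at times $N$, $k-1$ and $0$, respectively. Lemmas \ref{lem:first}(iii) and \ref{lem:remainder}, together with \eqref{eq:Zmom}, give
\begin{align*}
|\E^\eps_\nu[\Phi(X_T,Y)-\Phi_N(X_N,Y)]|&\lesssim\eps\,\nu(\jb z^q),\\
|\E^\eps_\nu[\Phi_{k+1}(X_{k+1},Y)-\Phi_k(X_k,Y)]|&\lesssim\eps^2\nu(\jb z^q)\qquad(1\le k<N),\\
|\E^\eps_\nu\Phi_1(X_1,Y)-\E^0_{\bar\nu}\Phi_1(X_1,Y)|&\lesssim\eps\,\nu(\jb z^q).
\end{align*}
Only intervals of length at most $2$ occur, so the constants do not depend on $T$. With $\Lambda_k=\prod_{j=1}^k(1+\xi_j)$, we have $\E^0_{\bar\nu}\Phi_1(X_1,Y)=\E^0_{\bar\nu}[\Lambda_{N-1}\Phi(X_T,Y)]$. Orthogonality gives $\E^0_{\bar\nu}(\Lambda_k-1)^2\lesssim\eps^2k$. Applying it again to
\[
\Lambda_{N-1}-1-S=\sum_{k=1}^{N-1}(\Lambda_{k-1}-1)\xi_k
\]
shows that this variable has $L^2$ norm $O(\eps^2T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
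For all $T\geq0$ we have
\[
|\E_\Q\Phi(X_T,Y)-\E^0_{\nu_0}\Phi(X_T,Y)|\le C\eps\sqrt{1+T}\,|\Phi|_{m+4}.
\]
For $T\le2$ this is Lemma \ref{lem:first}(iii), and for $T\ge\eps^{-2}$ it is trivial. In between it follows from Lemma \ref{lem:global}, since $\eps^2T\le\eps\sqrt T$. Functionals of $Y$ alone give the bound in total variation. For the filters, apply the inequality to $\Phi-\pi^0_T(\Phi)$. This functional has norm at most $2|\Phi|_{m+4}$ and mean zero under $\Q^0_{\nu_0}$. Conclude by \eqref{eq:duality}.
\end{proof}

\section{Time-Uniform Analysis}\label{sec:uniform}

Assume now $(H_b)$. Put $\cV(x)=e^{\eta\jb x}$, with $\eta>0$ so small that $\nu_0(\cV)<\infty$ and $\Gb\cV\le-c_1\cV+C$ for some $c_1>0$. Then
\begin{equation}\label{eq:lyap}
\E^0_x\cV(X_t)\le e^{-c_1t}\cV(x)+C_1 .
\end{equation}
In this section constants do not depend on $L$ unless they carry $L$ as a subscript. We will use the elementary inequality
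\begin{equation}\label{eq:elem}
1\wedge e^{s-t}\le C_p(1+s)^pt^{-p}\qquad(s\ge0,\ t>0).
\end{equation}

\subsection{Estimates on the Likelihood}

The next proof uses coupling by change of measure \cite{ATW06}, arranged so that the observation path is unchanged.

\begin{lemma}\label{lem:coupling}
There is $\Gamma>0$ such that, with $\cW(x)=e^{-\Gamma\jb x}$, for all $L,x,x'$,
\begin{equation}\label{eq:entropy}
\E^0_x\log\frac{\ell^x_L}{\ell^{x'}_L}\le\Gamma|x-x'|,\qquad
\E^0_x\log\frac{\ell^x_L\,\cW(x')}{K_L\cW(x')}\le C\jb x .
\end{equation}
Moreover, $P^0(x,\cdot)$ has a jointly measurable density $k(x,u;y)\in(0,\infty)$ with respect to the product of Lebesgue and Wiener measure, and $x\mapsto k(x,\cdot\,;\cdot)$ is continuous in $L^1$.
\end{lemma}

\begin{proof}
Work under $\Q^0_x$ and fix $v>0$. Start $X'$ at $x'$, put $\Delta=X'-X$, and solve
\[
dX'=(\bar b-\bar\sigma\alpha^*\bar h)(X')\,dt+\bar\sigma(X')\alpha^*dY+\Sigma^{1/2}(X')\,d\widehat W-v\frac{\Delta}{|\Delta|}\,dt
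\]
up to the first zero $\tau$ of $\Delta$. After $\tau$ set $X'=X$. The coefficients of the model are bounded and Lipschitz, so the drift of $|\Delta|$ before $\tau$ is at most $C_*-v$, with $C_*$ independent of $v$. For $v>C_*$ this gives
\begin{equation}\label{eq:meeting}
\E^0_x|\Delta_L|+(v-C_*)\,\E^0_x(\tau\wedge L)\le|x-x'| .
\end{equation}
The pair $(X',Y)$ solves \eqref{eq:averaged} with $B$ and $\widehat W$ shifted by the drifts $\bar h(X)-\bar h(X')$ and $-v\Sigma^{-1/2}(X')\Delta/|\Delta|$ before $\tau$, and unshifted afterwards. These drifts are bounded. By Girsanov's theorem, there is an equivalent measure $\Q'$ on $[0,L]$ under which $(X',Y)$ has law $\Q^0_{x'}$. The entropy of $\Q^0_x$ relative to $\Q'$ is at most $\Gamma_v\E^0_x(\tau\wedge L)$, for a constant $\Gamma_v$.

Take $v=C_*+1$ and $\Gamma=\Gamma_v$. For $\psi\in\{1,\cW\}$, the variable $\psi(X'_L)\ell^x_L/K_L\psi(x')$ has $\Q'$-mean one. The entropy inequality therefore gives
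\[
\E^0_x\log\frac{\ell^x_L}{K_L\psi(x')}\le\Gamma\,\E^0_x(\tau\wedge L)-\E^0_x\log\psi(X'_L).
\]
By \eqref{eq:meeting}, the right side is at most $\Gamma|x-x'|$ for $\psi=1$, and at most $\Gamma|x-x'|+\Gamma\E^0_x\jb{X_L}$ for $\psi=\cW$. Jensen's inequality and \eqref{eq:lyap} give $\E^0_x\jb{X_L}\le C\jb x$. This proves \eqref{eq:entropy}.

If $P^0(x',E)=0$, the coupling shows that $P^0(x,E)\le\Q^0_x(\tau>1)\le|x-x'|/(v-C_*)$. Letting $v\to\infty$, we see that all the measures $P^0(x,\cdot)$ have the same null sets. These are the null sets of
\[
\int P^0(x',E)\,dx'=\E\int D^{x'}_1\,1_E(X^{x'}_1,Y)\,dx' .
\]
Since $D_1^{x'}>0$ and the flow is a diffeomorphism, they are the null sets of the product measure. Continuity in $L^1$ follows from Lemma \ref{lem:ibp}(ii).
\end{proof}

\subsection{Forgetting in the Averaged Model}

Define
\[
\mathfrak b_L(\nu)=\E\Big[\frac1{\ell^\nu_L}\iint\ell^x_L\,\ell^{x'}_L\,\tv{\Theta_Lx-\Theta_Lx'}\,\nu(dx)\,\nu(dx')\Big]\le2 .
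\]
We estimate this quantity by adapting the doubling argument of \cite{KV08,DFMP09} to correlated noise.

\begin{lemma}\label{lem:forget}
There are $c_2,C>0$ such that $\mathfrak b_L(\nu)\le C\int1\wedge(e^{-c_2L}\cV)\,d\nu$ for all $L>0$ and all $\nu$.
\end{lemma}

\begin{proof}
We may assume $L\ge2$. Divide $[0,2N]$, with $N=\lfloor L/2\rfloor$, into blocks of length $2$. If $y',y''$ are the observation increments on the two halves of a block, its transition density is
\[
p(x,u)=\int k(x,v;y')\,k(v,u;y'')\,dv .
\]
Call a block with endpoints $x,u$ \emph{good} if $p(x,u)\le1/\delta$ and each of the sets $\{v:k(x,v;y')\ge\delta\}$ and $\{v:k(v,u;y'')\ge\delta\}$ fills at least $2/3$ of the unit cube.

\emph{Step 1: most blocks are good.} As $\delta\to0$, the probability that a block started at $x$ is good tends to one, locally uniformly in $x$. To see this, let $x_j\to x$ and $\delta_j\to0$. By continuity in $L^1$, along a subsequence $k(x_j,\cdot\,;\cdot)$ and $p(x_j,\cdot)$ converge almost everywhere to finite positive limits. The indicator of goodness then tends to one almost everywhere, and Fatou's lemma proves the assertion.

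Choose $s$ so large that $(1+C_1/s)e^{-c_1/6}<1$. By \eqref{eq:lyap}, one block multiplies the conditional mean of $\cV+s$ by at most $1+C_1/s$. The factor is at most $e^{-c_1}$ if the block starts outside a sufficiently large ball. If $N'$ counts the blocks starting outside that ball, it follows that
\[
\E^0_xe^{c_1N'}\le(\cV(x)+s)(1+C_1/s)^N .
\]
Hence $\Q^0_x(N'\ge N/6)\le C\cV(x)e^{-cN}$. Fix $\delta\in(0,1)$ so that a block starting inside the ball is bad with conditional probability at most $1/12$. By Azuma's inequality, the probability of $N/6$ or more such bad blocks is at most $e^{-cN}$. Therefore
\begin{equation}\label{eq:bad}
\Q^0_x(\text{at least $N/3$ blocks are bad})\le1\wedge\big(C\cV(x)e^{-cN}\big).
\end{equation}

\emph{Step 2: exchange of endpoints.} Fix the observation path. Let $p_j$ be the density of block $j$, let $\mathbf p_j=p_j\otimes p_j$, and write $K'=K_{2N,L}$. For $|\varphi|\le1$,
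\[
\ell^x_L\ell^{x'}_L\big(\Theta_Lx-\Theta_Lx'\big)(\varphi)=\mathbf p_1\cdots\mathbf p_NF(x,x'),\qquad F=K'\varphi\otimes K'1-K'1\otimes K'\varphi .
\]
The function $F$ is antisymmetric, and each $\mathbf p_j$ preserves antisymmetry. The kernel
\[
\mathbf s_j(x,x';u,u')=\min\{p_j(x,u)p_j(x',u'),\ p_j(x,u')p_j(x',u)\}
\]
is symmetric in $(u,u')$, so it annihilates antisymmetric functions. We may therefore replace each $\mathbf p_j$ by $\mathbf p_j-\mathbf s_j\ge0$. If $(x,u)$ and $(x',u')$ are both good, all four densities in $\mathbf s_j$ are at least $\delta^2/3$. In that case $\mathbf s_j\ge(\delta^6/9)\mathbf p_j$.

Since $|F|\le2K'1\otimes K'1$, it follows that $\mathfrak b_L(\nu)$ is at most twice the mean of $(1-\delta^6/9)^{N''}$. Here $N''$ counts the blocks that are good for both of two copies of the signal, drawn independently from the posterior path law given $Y$ under $\Q^0_\nu$. Each copy, together with $Y$, has law $\Q^0_\nu$. If each has fewer than $N/3$ bad blocks, then $N''\ge N/3$. Now \eqref{eq:bad} completes the proof.
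\end{proof}

\begin{corollary}\label{cor:forget}
For all probability measures $\nu,\nu'$ on $\R^m$, all $s\ge0$ and all $r,L>0$,
\begin{align}
\E^0_\nu\tv{\Theta_{s,s+r}X_s-\Theta_{s+r}\nu}&\le Cr^{-3}\,\nu(\jb x^3),\label{eq:forget1}\\
\E^0_\nu\tv{\Theta_L\nu-\Theta_L\nu'}&\le CL^{-1}\big(\nu(\jb x)+\log\nu'(\cV)\big).\label{eq:forget2}
\end{align}
\end{corollary}

\begin{proof}
Condition on $\cY_s$. By convexity, the left side of \eqref{eq:forget1} is at most
\[
\E^0_\nu\mathfrak b_r(\Theta_s\nu)\le C\,\E^0_\nu\big[1\wedge e^{-c_2r}\cV(X_s)\big].
\]
Apply Jensen's inequality given $X_0$, and then \eqref{eq:lyap} and \eqref{eq:elem}.

By convexity it suffices to prove \eqref{eq:forget2} for $\nu=\delta_x$. Put $\mu=(\delta_x+\nu')/2$. Then
\[
\E\Big[\frac{\ell^x_L\ell^{\nu'}_L}{\ell^x_L+\ell^{\nu'}_L}\tv{\Theta_Lx-\Theta_L\nu'}\Big]\le2\mathfrak b_L(\mu)\le Ce^{-c_2L}\cV(x)\nu'(\cV).
\]
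The event $\{\ell^x_L\le e^{c_2L/2}\ell^{\nu'}_L\}$ thus contributes at most $2\wedge Ce^{-c_2L/2}\cV(x)\nu'(\cV)$, which has the required form by \eqref{eq:elem}. For its complement, \eqref{eq:entropy} and Jensen's inequality give
\[
\E^0_x\log^+(\ell^x_L/\ell^{\nu'}_L)\le1+\Gamma\int|x-x'|\,\nu'(dx')\le C\big(\jb x+\log\nu'(\cV)\big).
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Moment Estimates for the Averaged Filter on the True Data}

The measure $\pi^0_t$ is not a conditional law under $\Q$. Its moments therefore do not follow from those of the signal.

\begin{lemma}\label{lem:tight}
There is $\eps_0>0$ such that $\sup_{\eps\le\eps_0}\sup_{t\ge0}\E_\Q\big[\jb{X_t}^3+\log\pi^0_t(\cV)\big]<\infty$.
\end{lemma}

\begin{proof}
For $\nu(\cV)<\infty$, set
\[
\Psi(\nu)=\log\frac{\nu(\cV)}{\nu(\cW)} .
\]
This functional is unaffected by normalization. For probability measures, Jensen's inequality gives
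\begin{equation}\label{eq:Psi}
0\le\log\nu(\cV)\le\Psi(\nu)\le(1+\Gamma/\eta)\log\nu(\cV).
\end{equation}
For $\psi\in\{\cV,\cW\}$ we have $|\Gb\psi|+|\bar M\psi|\le C\psi$. By \eqref{eq:zakai0}, $\Psi(\Theta_t\nu)$ is then an It\^o process whose $dt$ and $dY$ coefficients are bounded independently of $\nu$. In either model, therefore,
\begin{equation}\label{eq:Psicrude}
\|\Psi(\Theta_t\nu)-\Psi(\nu)\|_{L^p}\le C_p(1+t).
\end{equation}

\emph{Step 1: drift in the averaged model.} Let $L\ge1$ and write $[s]=s\wedge c_1L$. We decompose
\[
\Psi(\Theta_L\nu)-\Psi(\nu)=\log\frac{\nu K_L\cV}{\ell^x_L\,\nu(\cV)}+\log\frac{\ell^x_L\,\nu(\cW)}{\nu K_L\cW}.
\]
By Jensen's inequality and \eqref{eq:lyap}, the $\Q^0_x$-mean of the first term is at most
\[
\log\big(e^{-c_1L}+C_1/\nu(\cV)\big)\le C-[\log\nu(\cV)].
\]
For the second term, apply Jensen's inequality to the probability measure $\cW\nu/\nu(\cW)$ and use \eqref{eq:entropy}. Its mean is at most $C\jb x$. When $\eta\jb x>c_1L$, we instead bound the sum of the two terms by \eqref{eq:Psicrude}. In both cases, with constants independent of $L$,
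\[
\E^0_x\Psi(\Theta_L\nu)-\Psi(\nu)\le C-[\log\nu(\cV)]+C_2[\eta\jb x].
\]
Jensen's inequality and \eqref{eq:lyap} also give $\eta\E^0_x\jb{X_L}-\eta\jb x\le C-[\eta\jb x]$. Hence $\cU'(x,\nu)=\Psi(\nu)+(C_2+1)\eta\jb x$ satisfies
\[
\E^0_x\,\cU'(X_L,\Theta_L\nu)-\cU'(x,\nu)\le C-[\log\nu(\cV)]-[\eta\jb x].
\]

\emph{Step 2: transfer to the true model.} By Lemma \ref{lem:first}(iii), the observation laws on $[0,L]$ under $\Q^\eps_{x,z}$ and $\Q^0_x$ are within $C_L(1\wedge\eps\jb z^q)$ in total variation. The means of $\jb{X_L}-\jb x$ differ by at most the same amount. We may take $q\ge2$. By \eqref{eq:Psicrude} and the Cauchy--Schwarz inequality, replacing $\E^0_x$ by $\E^\eps_{x,z}$ in the last display costs at most
\[
C_L(1\wedge\eps\jb z^q)^{1/2}\le C_L\eps^{\kappa/q}\jb z^\kappa .
\]
Put $\cU(x,z,\nu)=\cU'(x,\nu)+|z|^2$ and use \eqref{eq:Zdrift}. For $\eps\le\eps_0(L)$,
\[
\E^\eps_{x,z}\,\cU(X_L,Z_L,\Theta_L\nu)-\cU(x,z,\nu)\le C_3-[\log\nu(\cV)]-[\eta\jb x]-c\jb z^\kappa ,
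\]
where $C_3$ does not depend on $L$. Fix $L$ with $c_1L\ge C_3+1$. By \eqref{eq:Psi}, the right side is at most $-1$ whenever $\cU$ is large enough. It is always at most $C_3$.

\emph{Step 3: from drift to moments.} We finish with a standard negative drift argument; compare \cite{Haj82}. Let $\cU_j=\cU(X_{jL},Z_{jL},\pi^0_{jL})$. Step 2 and the Markov property provide a constant $u_*$ and a martingale $\mathcal M$ with
\[
\cU_{j+1}\le\max(\cU_j-1,u_*)+\mathcal M_{j+1}-\mathcal M_j .
\]
The increments of $\mathcal M$ are bounded in $L^{10}$, uniformly in $j$ and $\eps$, by \eqref{eq:Psicrude}, \eqref{eq:Zmom} and the boundedness of $b,\sigma$. Iteration gives
\[
\cU_j\le\cU_0+u_*+1+\max_{0\le r\le j}(\mathcal M_j-\mathcal M_{j-r}-r).
\]
For $r\ge1$, Burkholder's inequality yields
\[
\E_\Q(\mathcal M_j-\mathcal M_{j-r}-r)_+^3\le r^{-7}\,\E_\Q|\mathcal M_j-\mathcal M_{j-r}|^{10}\lesssim r^{-2}.
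\]
Summing over $r$ bounds $\E_\Q\,\cU_j^3$. Intermediate times are covered by \eqref{eq:Psicrude} and the boundedness of $b,\sigma$.
\end{proof}

\subsection{Estimate of the Filter Error}\label{sec:proofb}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By part (a) and $\dd\le2$, we may assume $T\ge2$ and $\eps\le\eps_0\wedge\frac12$. Let $L=T\wedge\eps^{-1}$ and condition on $\cY_{T-L}$. Write $\nu$ for the true filter of $(X,Z)$ at time $T-L$, and $\nu'=\pi^0_{T-L}$. By the Markov property and \eqref{eq:duality}, the conditional mean error is the supremum, over $|\Phi|_{m+4}\le1$, of $\E^\eps_\nu[\Phi(X_L,Y)-\Theta_L\nu'(\Phi)]$.

Since $\eps^2L\le\eps$, Lemma \ref{lem:global} shows that this expectation equals
\[
\E^0_{\bar\nu}[(1+S)(\Phi'+\zeta)]+O\big(\eps\,\nu(\jb z^q)\big),
\]
where
\[
\Phi'=\Phi(X_L,Y)-\Theta_L\bar\nu(\Phi),\qquad \zeta=(\Theta_L\bar\nu-\Theta_L\nu')(\Phi).
\]
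If $L=T$, then $\nu'=\bar\nu$ and $\zeta=0$. Otherwise $L=\eps^{-1}$. Since $|\zeta|\le2$, we have $|(1+S)\zeta|\le2|\zeta|+S^2/2$, and \eqref{eq:forget2} gives
\[
\E^0_{\bar\nu}|(1+S)\zeta|\lesssim\eps\big(\bar\nu(\jb x)+\log\nu'(\cV)\big).
\]

Next, $\E^0_{\bar\nu}\Phi'=0$. Given $\cY_L$ and the signal up to time $k+1$, the variable $\xi_k$ is known and $X_L$ has law $\Theta_{k+1,L}X_{k+1}$. The Cauchy--Schwarz inequality, \eqref{eq:xi} and \eqref{eq:forget1} therefore give
\[
|\E^0_{\bar\nu}[\xi_k\Phi']|\lesssim\eps\big(\E^0_{\bar\nu}\tv{\Theta_{k+1,L}X_{k+1}-\Theta_L\bar\nu}\big)^{1/2}\lesssim\eps\,(L-k-1)^{-3/2}\,\bar\nu(\jb x^3).
\]
Every term of $S$ has $L-k-1\ge1$, so these bounds have a sum bounded independently of $L$. The conditional mean error is thus at most
\[
C\eps\big(\nu(\jb z^q)+\bar\nu(\jb x^3)+\log\nu'(\cV)\big).
\]
Its expectation is $O(\eps)$, uniformly in $T$, by \eqref{eq:Zmom} and Lemma \ref{lem:tight}.
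\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $\E$ and the norms $\|\cdot\|_p$ refer to $\Q$. The fast process of Theorem \ref{thm:lower} is stationary and reversible, and $\tanh Z_t$ is uniform on $(-1,1)$. The stated values of $\Sigma$ follow.

\subsection{Failure at the Horizon $\eps^{-2}$}

In the first example, the averaged filter ignores the data. The optimal filter gradually learns the sign of $X$ from the short range autocorrelation of the observations.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Here $\bar h=0$ and $\alpha=0$, so $\pi^0_T$ is the law of $X_T$, which is symmetric. Put $\mathcal E=\pi^{\eps,x}_T(\tanh)$ and $\delta=1\wedge\eps\sqrt T$. It suffices to prove $\|\mathcal E\|_1\gtrsim\delta$. H\"older's inequality gives $\|\mathcal E\|_1\ge\|\mathcal E\|_2^3/\|\mathcal E\|_4^2$, so we estimate these two norms.

Let $\pi$ be the full filter and $I$ its innovation Brownian motion. For bounded smooth $F$, let $F_r(x,z)=\E^\eps_{x,z}F(X_r,Z_r)$. The filtering equation, applied to $s\mapsto F_{t-s}$, reads
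\[
\pi_t(F)=\E F(X_t,Z_t)+\int_0^t\big[\pi_s(hF_{t-s})-\pi_s(h)\pi_s(F_{t-s})\big]\,dI_s .
\]
Take first $F=\psi(x)\tanh z$. Since $X$ and $Z$ are independent, the mean vanishes and $|F_r|\lesssim|\psi|_0\chi_r\jb z^q$. The Burkholder--Davis--Gundy and Minkowski inequalities give $\|\pi_t(F)\|_4\lesssim\eps|\psi|_0$ for all $t$. Now take $F=\tanh x$. Both $h$ and $hF_r$ have the product form just treated. Thus $\|\mathcal E\|_4\lesssim\eps\sqrt T$, and $\|\mathcal E\|_4\lesssim\delta$ because $|\mathcal E|\le1$.

For the lower bound, write $h_t=h(X_t,Z_t)$ and consider the statistic
\begin{align*}
\mathcal S&=\int_{\eps^2}^T(Y_t-Y_{t-\eps^2})\,dY_t\\
&=\int_{\eps^2}^T(Y_t-Y_{t-\eps^2})\,dU_t+\int_{\eps^2}^T(U_t-U_{t-\eps^2})h_t\,dt+\int_{\eps^2}^T\!\int_{t-\eps^2}^th_sh_t\,ds\,dt .
\end{align*}
The first two terms are centered given $(X,Z)$ and have $L^2$ norm $O(\eps\sqrt T)$. The third is $O(\eps^2T)$. Hence $\|\mathcal S\|_2\lesssim\eps^2T/\delta$.

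The function $r\mapsto\E[\tanh Z_0\tanh Z_{\eps^2r}]$ does not depend on $\eps$. It is nonnegative by reversibility, and its integral $c_0$ over $[0,1]$ is positive. Using independence, $\E\tanh X_T=0$, and $\E|X_t-X_s|\lesssim\eps$ for $|t-s|\le\eps^2$, we obtain
\[
\E[\mathcal E\mathcal S]=\E[\mathcal S\tanh X_T]\ge c_0\eps^2\int_{\eps^2}^T\big(\E[\tanh X_T\tanh X_t]-C\eps\big)\,dt .
\]
The map $x\mapsto\E[\tanh X_T\mid X_t=x]$ is odd and nondecreasing, so the correlation in the integrand is nonnegative. For Brownian motion and $T\ge1$, this map is bounded below by a positive constant on $x\ge\sqrt T$. The correlation is therefore bounded below by a positive constant for $t\in[T/2,T]$. Thus $\E[\mathcal E\mathcal S]\gtrsim\eps^2T$ for small $\eps$, and $\|\mathcal E\|_2\gtrsim\delta$.

For $b=-\tanh x$ and $T=1$, the correlation is nonnegative, continuous in $t$, and positive at $t=1$. The same conclusion follows.
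\end{proof}

\subsection{Failure at the Horizon $\log(1/\eps)$}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Since $\bar b=-\tanh x$, condition $(H_b)$ holds, and the case $\varrho\ne0$ is Theorem \ref{thm:main}(b). Let $\varrho=0$. Then $\pi^0_t=\delta_{\widehat X_t}$, where $\widehat X_0=0$ and
\[
d\widehat X=\tanh\widehat X\,dt+dY,\qquad\text{while}\qquad dX=(\tanh X+\tanh Z)\,dt+dY .
\]
The process $\Delta=X-\widehat X+\eps^2Z$ satisfies $d\Delta=(\tanh X-\tanh\widehat X)\,dt+\eps\,dV$. By Tanaka's formula,
\begin{equation}\label{eq:tanaka}
|\Delta_t|\ge\int_0^t|\tanh X_s-\tanh(X_s-\Delta_s)|\,ds+\eps\widetilde V_t-\eps^2\int_0^t|Z_s|\,ds,
\end{equation}
where $\widetilde V=\int\operatorname{sgn}(\Delta)\,dV$ is a Brownian motion.

We also have $d(X+\eps^2Z)=-\tanh X\,dt+dW+\eps\,dV$. It\^o's formula for the square of this process gives $\int_0^T\E|X_t|\,dt\le CT$ for $T\ge1$. Choose $R$ so that, with probability at least $15/16$, the process $X$ spends time at most $T/4$ outside $[-R,R]$ before time $T$. There is $c_R>0$ such that
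\[
|\tanh x-\tanh(x-u)|\ge c_R(1\wedge|u|)\qquad\text{for }|x|\le R .
\]
Set $T=(4/c_R)\log(1/\eps)$. As $\eps\to0$, the probability that $\widetilde V\ge2$ on $[T/2,T]$ tends to $1/4$, by the arcsine law. The probability that $\eps\int_0^T|Z_s|\,ds\le1$ and $\eps^2|Z_T|\le1/2$ tends to one. For small $\eps$, all these events occur together with probability at least $1/8$.

On their intersection, \eqref{eq:tanaka} gives, for $T/2\le t\le T$,
\[
|\Delta_t|\ge y_t:=\eps+c_R\int_{T/2}^t1_{\{|X_s|\le R\}}(1\wedge|\Delta_s|)\,ds .
\]
Thus $\dot y_t\ge c_R1_{\{|X_t|\le R\}}(1\wedge y_t)$, and $y_T\ge1\wedge\eps e^{c_RT/4}=1$. It follows that $\Q(|X_T-\widehat X_T|\ge1/2)\ge1/8$.

Choose a smooth $\psi\ge0$ with $\psi(0)=0$ and $\psi(u)=1$ for $|u|\ge1/2$. Since $\widehat X_T$ is $\cY_T$-measurable, \eqref{eq:duality} gives
\[
\E\,\dd(\pi^{\eps,x}_T,\pi^0_T)\ge\frac{\E\,\psi(X_T-\widehat X_T)}{|\psi|_5}\ge\frac1{8|\psi|_5}.\qedhere
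\]
\end{proof}

\begin{remark}
Logarithmic failure also occurs under the hypotheses of \cite{BNP20}. Take $b=\tanh x+\tanh z$, $\sigma=h=\alpha=0$ and $\gamma=1$. Then $\widehat X\equiv0$, and \eqref{eq:tanaka} holds with $|\tanh\Delta_s|$ as the first integrand. The rest of the proof applies without the occupation time estimate. Some additional hypothesis, such as $(H_\Sigma)$, is therefore needed to pass beyond logarithmic times.
\end{remark}

\end{document}
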